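# Design-Based Bandits on Unobserved and Changing Networks: The Pareto Frontier of Regret and Statistical Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In design-based bandits under network interference, the known trade-off between regret and inference grows polynomially with the number $M$ of candidate assignments, which is typically exponential. We study sparse interference on a network that is never observed and changes over time, with arbitrary bounded potential outcomes. For large populations we determine the whole Pareto frontier, up to logarithmic factors. If a unit has on average $\Gamma$ successive neighborhoods in $T$ rounds, the optimal estimation error at regret $R$ is
$$\min\big\{\sqrt{M/R},\ R^{-1/2}+\sqrt{\Gamma/T}\big\}.$$
Network turnover therefore costs nothing for inference until $\Gamma\approx T/R$, and sufficiently fast turnover removes the trade-off altogether. Independent round-by-round exploration cannot attain this rate. Our design explores in random bursts of all lengths, adapts to $\Gamma$, and yields finite-sample confidence sequences. We also determine the frontier when outcomes may depend on past assignments, and show that it is polynomially worse.

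## 1 Introduction

Network interference occurs when one unit's treatment changes the outcomes of others. When an experiment on a network is repeated over many rounds, the experimenter has three objectives: (i) low regret, (ii) inference that is valid at every round, and (iii) an accurate final estimate of the average treatment effect (ATE).

Z. Wang et al. (2025) brought these objectives together in the design-based setting, where the potential outcomes form an arbitrary fixed table. They reduce the network to a menu of $M\le T$ exposure super arms and give the frontier $e\sqrt R\approx\sqrt M$ between error $e$ and regret $R$. Their algorithm combines EXP3 with the mixture adaptive design (MAD) of Liang and Bojinov (2023), which explores with a small probability in each round.

This frontier makes no use of the fact that each unit has few neighbors. It is also vacuous for large menus, and $M$ is generally exponential in the number of clusters. Exploiting sparsity is difficult in a design-based analysis. The network is rarely observed, and there is little reason for it to stay fixed when the outcomes do not. A link may disappear before occasional exploration has detected it. We resolve this problem and make the following contributions.

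- We determine the minimax regret and the optimal error at each regret level, as functions of the horizon, the menu size and the network turnover.
- We propose a burst design and an algorithm, `Hedge-Burst-CS`. Its confidence width is independent of $M$, and its regret depends on $M$ only through $\log M$.
- We show that MAD-type exploration is polynomially suboptimal on changing networks. We also find the frontier for history-dependent outcomes, where bursts lose their advantage.

| Paper | Network | Outcomes | Regret | Inference |
|---|---|---|---|---|
| Jia et al. (2024) | known geometry | adversarial | ✓ | × |
| Agarwal et al. (2024); X. Wang et al. (2026) | sparse, unknown, fixed | stochastic | ✓ | × |
| Z. Wang et al. (2025) | arbitrary, with $M\le T$ | adversarial | ✓ | asymptotic |
| **This paper** | sparse, unknown, changing | adversarial | ✓ | finite-sample |

Section 2 discusses related work and Section 3 sets up the problem. Section 4 states the frontier, and Section 5 presents the confidence sequence and the algorithm. The proofs are in the appendices.

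## 2 Related Work

**Bandits under network interference.** Agarwal et al. (2024) introduced the sparse model that we use, together with its Fourier representation. For stationary rewards on an unknown fixed network they obtain regret $\tilde O(N^{1/3}T^{2/3})$. X. Wang et al. (2026) obtain $\tilde O(T^{2/3})$ per unit for linear effects. Jamshidi et al. (2025) give graph-dependent bounds, and Gleich et al. (2026) study policy learning on an unknown network. The exponent $2/3$ is familiar from sparse linear bandits (Hao et al., 2020). Our subject is the effect of an unobserved, changing network on regret and inference together.

**Trade-off between inference and regret.** Simchi-Levi and Wang (2023) established the inverse-square-root law. It has been extended to exposure mappings (Zhang and Wang, 2024), combinatorial actions (Xie et al., 2026) and general stationary bandits (Ma et al., 2026). Ham et al. (2023) and Liang and Bojinov (2023) develop design-based confidence sequences. Sahu and Wells (2026) study the cost of inference on current effects in nonstationary bandits.

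**Techniques.** Our estimator uses the randomized telescoping of multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). Random exploration at many time scales appears in nonstationary bandits (Wei and Luo, 2021). Appendix D.1 combines saddle-point exploration (Lattimore and György, 2021; Xu and Zeevi, 2023), information-ratio bounds (Russo and Van Roy, 2016; Hao et al., 2021) and fixed share (Herbster and Warmuth, 1998). The use of Bessel's inequality in Appendix A follows statistical-query lower bounds (Blum et al., 1994).

## 3 Preliminaries

### 3.1 Basic framework

There are $N$ units and treatments $\mathcal K=\{0,\dots,K-1\}$. In round $t$ the learner chooses $A_t\in\mathcal K^N$ and observes $Y_{i,t}(A_t)\in[0,1]$ for every unit $i$. Write $\mathcal Y_t=\frac1N\sum_iY_{i,t}$.

The function $Y_{i,t}$ depends only on the treatments in an unobserved neighborhood $J_{i,t}$ with $|J_{i,t}|\le k$. It is otherwise arbitrary. A unit may influence any number of others. The *turnover* is
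$$\Gamma_t=1+\frac1N\sum_{i=1}^N\#\{2\le u\le t:J_{i,u}\ne J_{i,u-1}\}.$$
A static network has $\Gamma_T=1$, although its outcomes may still change in every round.

We consider two classes of instances with $\Gamma_T\le\Gamma$.

- In $\mathcal E_{\rm fix}$, the table $(Y_{i,t})$ is fixed in advance, as in Z. Wang et al. (2025).
- In $\mathcal E_{\rm hist}$, the neighborhoods are fixed in advance, but the function $Y_{i,t}$ may depend on $A_1,\dots,A_{t-1}$. Regret and effects are evaluated along the realized history.

We fix $K\ge2$ and $k\ge1$ and put $s=K^k$. A tilde hides constants depending on $K,k$ and powers of $\log(NT)$.

### 3.2 Exposure super arms

A *menu* $\mathcal U$ is a set of at most $M$ known distributions on $\mathcal K^N$. For $S\in\mathcal U$, let $\mathcal Y_t(S)=\mathbb E_{A\sim S}\mathcal Y_t(A)$. An exposure mapping, a clustering and a sampling rule define such a menu. The *full menu* consists of all $K^N$ assignments. The menu specifies the benchmarks and the estimands, and the learner may randomize outside it.

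### 3.3 Learning objectives

The ATE is $\bar\tau_t(S,S')=\frac1t\sum_{u\le t}(\mathcal Y_u(S)-\mathcal Y_u(S'))$.

**Objective 1: Regret.** Minimize $\mathcal R=\max_{S\in\mathcal U}\mathbb E\sum_{t\le T}(\mathcal Y_t(S)-\mathcal Y_t(A_t))$.

**Objective 2: Continual inference.** For each pair $S,S'$, give a confidence sequence (CS): intervals that contain $\bar\tau_t(S,S')$ for all $t$ with probability at least $1-\beta$.

**Objective 3: Estimation.** Minimize $e=\max_{S,S'\in\mathcal U}\mathbb E|\hat\Delta_T(S,S')-\bar\tau_T(S,S')|$.

For each class of instances $\nu$, define
$$R^*=\sup_{\mathcal U}\inf_\pi\sup_\nu\mathcal R,\qquad e^*(R)=\sup_{\mathcal U}\ \inf_{(\pi,\hat\Delta):\ \sup_\nu\mathcal R\le R}\ \sup_\nu e.$$

## 4 Pareto optimality results

**Theorem 4.1.** There is a constant $C=C(K,k)$ such that the following holds for $T\ge C$, $N\ge CT$, $M\ge2$ and $1\le\Gamma\le T$.

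(i) **(Fixed tables)** On $\mathcal E_{\rm fix}$,
$$R^*=\tilde\Theta\Big(\min\Big\{\sqrt{MT},\ \sqrt{\Gamma T}+(\Gamma\wedge\log M)^{1/3}T^{2/3}\Big\}\Big),$$
$$e^*(R)=\tilde\Theta\Big(\min\Big\{\sqrt{\tfrac MR},\ \tfrac1{\sqrt R}+\sqrt{\tfrac\Gamma T}\Big\}\Big).$$

(ii) **(History-dependent outcomes)** On $\mathcal E_{\rm hist}$,
$$R^*=\tilde\Theta\Big(\min\big\{\sqrt{MT},\ \Gamma^{1/3}T^{2/3}\big\}\Big),\qquad e^*(R)=\tilde\Theta\Big(\sqrt{\tfrac{M\wedge\Gamma}R}\Big).$$

The formulas for $e^*$ hold for $R^*\log^C(NT)\le R\le T$. The upper bounds hold for every $N$ and every menu. For the full menu, all four formulas hold with $M=K^N$.

**Sketch of proof.** A hidden link of strength $\epsilon$ can be detected in about $\epsilon^{-2}$ randomized rounds. If these rounds are scattered, the link may disappear first. If they are consecutive, a budget $R$ pays for $R\epsilon^2$ such bursts. Each burst samples a quantity of size $\epsilon$, so the sampling error is $\epsilon/\sqrt{R\epsilon^2}=R^{-1/2}$ at every scale. Only links weaker than $\sqrt{\Gamma/T}$ escape.

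For the lower bounds, we hide a weak link whose source is redrawn $\Gamma$ times from one of many pairwise independent sets. Individual links cannot be identified, and learning the set is as hard as an $M$-armed bandit. On $\mathcal E_{\rm hist}$, the link wears off after repeated treatment, which defeats bursts. The details are in Appendices A and D.

The terms $\sqrt{MT}$ and $\sqrt{M/R}$ are the rates of Z. Wang et al. (2025). For larger menus, part (i) has two consequences, both up to logarithmic factors.

- **Moderate turnover is free.** Let $T\le M\le T^{O(1)}$ and $\Gamma\le T^{1/3}$. The optimal regret is $T^{2/3}$, and the optimal error at that regret is $T^{-1/3}$, as on a static network.
- **Fast turnover removes the trade-off.** For these menus and $\Gamma\ge T^{1/3}$, a regret-optimal policy can estimate as accurately as any experiment that ignores regret. For the full menu this happens once $\Gamma\ge T^{1/4}$.

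Independent exploration does not attain the frontier, even when the base algorithm is told the best arm.

**Corollary 4.2.** Under the conditions of Theorem 4.1, let $\delta\in[1/T,1]$. Suppose a design plays the all-control assignment unless an independent Bernoulli$(\delta)$ coin selects the round, in which case it may play anything. There is a menu such that, for every estimator, some fixed table on which all-control is optimal gives
$$e=\tilde\Omega\big(\min\{1,\sqrt{(M\wedge\Gamma)/(\delta T)}\}\big).$$

For example, take $M\ge T$, $\Gamma=T^{1/3}$ and $T^{2/3}$ exploration rounds. Independent exploration has error at least about $T^{-1/6}$, while bursts achieve $T^{-1/3}$.

**Scope.** The lower bounds use units that influence many others, and they concern the worst menu of each size and the full menu. We do not determine the frontier under an out-degree bound, or its sharp dependence on $k$. The policy attaining $\Gamma^{1/3}T^{2/3}$ takes exponential time.

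## 5 Confidence Sequence and Main Algorithm

This section concerns fixed tables. The level $\beta\in(0,1)$ is fixed.

### 5.1 Burst design and CS

Fix a real orthonormal basis on $\mathcal K$, under the uniform measure, that contains the constant $1$. Let $\Phi$ consist of the products of basis functions over the $N$ coordinates with at most $k$ nonconstant factors. Then $|\Phi|\le(KN)^k$ and $|\phi|\le\sqrt s$ for $\phi\in\Phi$. We have $Y_{i,t}=\sum_\phi y_{i,t}(\phi)\phi$, where $|y_{i,t}(\phi)|\le1$. Only the at most $s$ functions supported on $J_{i,t}$ can occur.

**Definition 5.1 (Burst design).** Epoch $m\ge0$ consists of the $n=2^m$ rounds $2^m,\dots,2^{m+1}-1$. Let $\delta_t\in(0,1]$ be nonincreasing, with a constant value $\delta$ on each epoch.

Cut the epoch into *top blocks* whose length is the largest power of two not exceeding $\max\{1,\delta n\}$. Halve these repeatedly, down to single rounds, and call all the resulting intervals, including the top ones, *blocks*. Independently draw a uniform $X_t\in\mathcal K^N$ for every round and $\xi_I\sim\text{Bernoulli}(\delta)$ for every block with $|I|\ge2$. Round $t$ is a *burst round* if it lies in a block with $\xi_I=1$. In a burst round, play $X_t$.

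There are at most $2/\delta$ top blocks, and at most $m\delta n$ burst rounds in expectation. Within the epoch, put
$$\ell=\log(16n^3N|\Phi|/\beta),\qquad w=\sqrt{2s\ell},\qquad b=20s^2\sqrt\ell.$$

**Corrections.** For each unit $i$ and each $\phi$, let $Z_{i,I}(\phi)=\sum_{t\in I}Y_{i,t}(X_t)\phi(X_t)$. Set $F_{i,I}=D_{i,I}=0$ when $|I|=1$. For a block $I$ with left and right halves $I'$ and $I''$, define coordinatewise
$$F_{i,I}=\text{projection of }F_{i,I'}+F_{i,I''}\text{ onto }\big[Z_{i,I}\pm w\sqrt{|I|}\big],\qquad D_{i,I}=F_{i,I}-F_{i,I'}-F_{i,I''}.\tag{1}$$
Thus $D_{i,I}$ records what is visible on $I$ but was missed on its halves. We discard unusually large corrections and average:
$$d_I(S)=\frac1N\sum_i\mathbf 1\big\{\|D_{i,I}\|_1\le3sw\sqrt{|I|}\big\}\sum_\phi D_{i,I}(\phi)\,\mathbb E_{A\sim S}\phi(A).$$
Because the table is fixed, every $d_I$ is a function of $X=(X_t)$ alone. It is observed whenever $\xi_I=1$.

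**Lemma 5.2.** Always $\|d_I\|_\infty\le b\sqrt{|I|}$. Moreover, each epoch has an event $\mathcal G$, determined by $X$ and of probability at least $1-\beta/(4n^2)$, on which every interval $I$ inside a top block satisfies
$$\|\rho_I\|_\infty\le b\sqrt{(1+r_I)|I|},\qquad\text{where }\rho_I=\sum_{t\in I}\mathcal Y_t-\sum_{\text{blocks }Q\subseteq I}d_Q.$$
Here $r_I$ is the number of neighborhood changes inside $I$, averaged over units.

We apply inverse-probability weighting to the corrections:
$$\hat y_t=\sum_{I:\ \max I=t,\ |I|\ge2}\frac{\xi_Id_I}{\delta_t},\qquad\hat\Delta_t(S,S')=\frac1t\sum_{u\le t}\big(\hat y_u(S)-\hat y_u(S')\big).$$

**Theorem 5.3 (Performance of the CS).** Let $b_t,\ell_t$ be the values of $b,\ell$ in the epoch of $t$, and put
$$\hat C_t=7b_t\Big(\frac{3\ell_t}{\sqrt{t\delta_t}}+\sqrt{\frac{\Gamma_t}t}\Big).$$
Whatever is played outside the bursts, every pair $S,S'$ satisfies
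$$\mathbb P\big(\forall t\ge1:\ |\hat\Delta_t(S,S')-\bar\tau_t(S,S')|\le\hat C_t\big)\ge1-\beta.$$
In addition, $e\le2\hat C_T$ for every $T$.

Reporting the interval requires an upper bound on $\Gamma_t$. The design and the estimator do not use one.

### 5.2 Main algorithm

**Algorithm 1** (`Hedge-Burst-CS`). In each epoch, set $\eta=\sqrt{\delta\log M/n}$. In round $t$:

1. Let $p_t(S)\propto\exp(\eta\sum_u\hat y_u(S))$, summing over the earlier rounds of the epoch.
2. In a burst round, play $X_t$. Otherwise draw $S_t\sim p_t$ and play $A_t\sim S_t$.
3. Compute $\hat y_t$ and report $\hat\Delta_t\pm\hat C_t$.

Given the moments $\mathbb E_{A\sim S}\phi(A)$, the running time is polynomial in $(KN)^k$, $M$ and $T$.

**Theorem 5.4 (Regret upper bound).** For every $T$ and every fixed table,
$$\mathcal R=\tilde O\Big(\sum_{t\le T}\delta_t+\sqrt{T\log M/\delta_T}+\sqrt{\Gamma_TT}\Big).$$

Suppose $T\le M\le T^{O(1)}$, and take $\delta_t\asymp t^{-\alpha}$ with $\alpha\in[0,1/3]$. The regret is then $\tilde O(T^{1-\alpha}+\sqrt{\Gamma_TT})$, and the error and CS width are $\tilde O(T^{(\alpha-1)/2}+\sqrt{\Gamma_T/T})$. Varying $\alpha$ traces the frontier of Theorem 4.1(i), with a policy that knows neither $T$ nor $\Gamma_T$.

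## A Proof of Theorem 4.1: lower bounds

Notation in this appendix is local. All menus below consist of deterministic assignments, so the bounds also apply to the full menu.

### A.1 The construction

For an assignment $A=(a_j)$, put $x_j=\mathbf 1\{a_j\ne0\}$. Designate $n\le N/2$ units as *sources*, and let $\bar x$ be the mean of $x_j$ over them. We may assume that $2n$ divides $N$. Otherwise, give at most half of the units a constant outcome, which rescales regret and effects by a factor of at most two.

Half of the units are divided equally among the sources. A unit attached to source $j$ has outcome $1-cx_j$, where $c\in[0,1]$. The other half share one binary outcome, so that
$$\mathcal Y_t(A)=\tfrac12(1-c\bar x)+\tfrac12\mathbf 1\{U_t\le\tfrac12+\epsilon\zeta_tx_{j_t}\}.\tag{2}$$
The $U_t$ are independent and uniform on $[0,1]$, and $|\epsilon|\le1/4$.

Split the rounds into $G=\lfloor\Gamma\rfloor$ periods with lengths in $[T/(2G),2T/G]$. Independently, each period has no hub with probability $1/2$, and then $\zeta_t=0$. Otherwise its *hub* $j_t\equiv j$ is drawn from a distribution $\mu$ on the sources. In that case $\zeta_t=1$ if the hub was treated in fewer than $h$ earlier rounds of the period, and $\zeta_t=0$ otherwise. We call the integer $h$ the *cap*.

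Every realization lies in $\mathcal E_{\rm hist}$. If $h\ge2T/G$, the cap never binds and the realization lies in $\mathcal E_{\rm fix}$.

Given an integer $H\ge1$ and a power of two $q\ge2$, identify the sources with $\mathbb F_q^r$, where $r\ge1$ is minimal with $q^{r-1}\ge H$. Then $n\le q^2H$. Choose distinct linear hyperplanes $W_1,\dots,W_H$. Let $\mu_0$ be uniform on the sources and $\mu_v$ uniform on $W_v$. Let $\mathbb P_v$ be the law of the experiment when $\mu=\mu_v$. The menu consists of all-control, $A^0$, and the assignments $A^v$ that treat exactly $W_v$.

The functions $\psi_v=q\mathbf 1_{W_v}-1$ are centered and orthogonal in $L^2(\mu_0)$, with squared norm $q-1$. Bessel's inequality gives
$$\sum_{v=1}^H\langle\psi_v,f\rangle^2\le q\|f\|^2.\tag{3}$$
In particular, every set $B$ of sources satisfies
$$\frac1H\sum_{v=1}^H\mu_v(B)\le\mu_0(B)+\sqrt{q\mu_0(B)/H}\le2\mu_0(B)+q/H.\tag{4}$$

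Put $z_v=\mathbb E_v\sum_t\bar x_t$. Let ${\rm TV}_v$ be the total variation distance between the laws of the observed transcript under $\mathbb P_0$ and $\mathbb P_v$.

**Lemma A.1.** Suppose $\epsilon^2h\le1/8$.

(i) $\frac1H\sum_{v=1}^H{\rm TV}_v\le30|\epsilon|\sqrt{qz_0/H}$.

(ii) Let $B$ be a set of sources determined by the transcript up to the end of a given period. For each $v\ge0$, the $\mathbb P_v$-probability that this period has a hub in $B$ is at most $\mathbb E_v\mu_v(B)+2|\epsilon|\sqrt h$.

*Proof.* Condition on the transcript before a period. Let $Q_*$ be the law of the period's transcript without a hub, and $Q^j$ its law with hub $j$. Under $\mathbb P_v$ its law is
$$Q_v=\tfrac12Q_*+\tfrac12\sum_j\mu_v(j)Q^j\ \ge\ \tfrac12Q_*.$$

Under $Q_*$, the likelihood ratio $\Lambda_j=dQ^j/dQ_*$ is multiplied by $1\pm2\epsilon$, with a fair sign, at each of the first $h$ treatments of $j$. At such a step,
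$$\mathbb E_*[(\Lambda_j^{\rm new}-1)^2\mid\text{past}]=(\Lambda_j-1)^2+4\epsilon^2\Lambda_j^2\le(1+8\epsilon^2)(\Lambda_j-1)^2+8\epsilon^2.$$
Let $N_j\le h$ count these steps. The process $(\Lambda_j-1)^2(1+8\epsilon^2)^{h-N_j}$ gains at most $8\epsilon^2\exp(8\epsilon^2h)\le22\epsilon^2$ in mean per step. Hence, at the end of the period,
$$\mathbb E_*(\Lambda_j-1)^2\le22\epsilon^2\,\mathbb E_*N_j.\tag{5}$$

For (ii), inequality (5) gives ${\rm TV}(Q^j,Q_*)\le\frac12\sqrt{22\epsilon^2h}$. Therefore
$$\tfrac12\sum_j\mu_v(j)Q^j(j\in B)\le\tfrac12\mathbb E_*\mu_v(B)+2|\epsilon|\sqrt h\le\mathbb E_{Q_v}\mu_v(B)+2|\epsilon|\sqrt h.$$

For (i), write $dQ_v/dQ_0=1+\theta_v$. Using $Q_0\ge Q_*/2$, then (3) and (5), and then $Q_*\le2Q_0$, we get
$$\sum_v\mathbb E_{Q_0}\theta_v^2\le\tfrac12\mathbb E_*\sum_v\langle\psi_v,\Lambda-1\rangle^2\le22q\epsilon^2\,\mathbb E_{Q_0}\sum_{t\in\text{period}}\bar x_t.$$
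Index the periods by $g$ and put $\sigma_v^2=\mathbb E_0\sum_g\theta_{v,g}^2$. Then $\sum_v\sigma_v^2\le22q\epsilon^2z_0$.

The $\theta_{v,g}$ are martingale differences under $\mathbb P_0$, and the full likelihood ratio is $\mathcal L=\prod_g(1+\theta_{v,g})$. Except with probability $4\sigma_v^2$, we have $\sum_g\theta_{v,g}^2\le1/4$, and then
$$1-\mathcal L\le-\log\mathcal L\le\Big|\sum_g\theta_{v,g}\Big|+\sum_g\theta_{v,g}^2.$$
Thus ${\rm TV}_v=\mathbb E_0(1-\mathcal L)_+\le\min\{1,\sigma_v+5\sigma_v^2\}\le6\sigma_v$. Cauchy–Schwarz gives (i). ∎

### A.2 Estimation error

We use the two-point inequality
$$\mathbb E_P|\hat\Delta-a|+\mathbb E_{P'}|\hat\Delta-a'|\ge|a-a'|\,(1-{\rm TV}(P,P')).\tag{6}$$
Take $c=1$ and $\epsilon<0$. Then $A^0$ is optimal in every round, and regret at most $R$ forces $\mathbb E\sum_t\bar x_t\le2R$ on every instance.

**The term $R^{-1/2}$.** Use one source, one period, no cap and $|\epsilon|=1/(8\sqrt R)$. The menu is to treat the source or not. Compare the experiments without and with a hub. Their KL divergence is at most $4\epsilon^2\cdot2R=1/8$, so their distance is at most $1/4$.

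The ATE of control against treatment equals $1/2$ in the first experiment. In the second it is within $\sqrt{|\epsilon|/T}$ of $1/2+|\epsilon|/2$ in mean. Since $|\epsilon|T\ge\sqrt T/8$ is large, (6) gives $e=\Omega(R^{-1/2})$. This settles both error bounds when $\Gamma$ is bounded by a constant, so assume now that $G$ is large.

**The terms involving $\Gamma$.** Take $q=2$ and $H=\min\{M-1,T\}$, so that $n\le4T$. Set
$$h=\lceil2T/G\rceil\ \text{ for }\mathcal E_{\rm fix},\qquad h=\lceil2^{10}R/G\rceil\ \text{ for }\mathcal E_{\rm hist},\qquad|\epsilon|=2^{-9}\min\{h^{-1/2},\sqrt{H/R}\}.$$
By Lemma A.1(i), some $v$ has ${\rm TV}_v\le1/2$. For this $v$,
$$\bar\tau_T(A^0,A^v)=\frac14+\frac1{2T}\sum_t\zeta_t\mathbf 1\{j_t\in W_v\}\mathbf 1\{\tfrac12-|\epsilon|<U_t\le\tfrac12\}.$$
Without the cap, its mean would be $1/4+|\epsilon|/8$ under $\mathbb P_0$ and $1/4+|\epsilon|/4$ under $\mathbb P_v$. Under either law, its mean absolute deviation from that value has three parts.

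- The $U_t$ contribute at most $\sqrt{|\epsilon|/T}$.
- The independent hubs contribute at most $|\epsilon|/\sqrt G$.
- The cap contributes nothing on $\mathcal E_{\rm fix}$. On $\mathcal E_{\rm hist}$, apply Lemma A.1(ii) to the set of sources treated at least $h$ times in a period, and use $\mu_v\le2\mu_0$. The contribution is at most $|\epsilon|\big(4R/(Gh)+2|\epsilon|\sqrt h\big)\le|\epsilon|/128$.

Since $|\epsilon|T=\Omega(\sqrt T)$, the total is at most $|\epsilon|/64$ for large $G$ and $T$. Now (6) gives $e\ge|\epsilon|/32-|\epsilon|/64$. This is $\Omega(\min\{\sqrt{\Gamma/T},\sqrt{M/R}\})$ on $\mathcal E_{\rm fix}$ and $\Omega(\min\{1,\sqrt{(M\wedge\Gamma)/R}\})$ on $\mathcal E_{\rm hist}$. The regret bound below gives $R=\Omega(M\wedge\Gamma)$, so both error bounds follow.

**Proof of Corollary 4.2.** The preceding arguments use the regret constraint only through $\mathbb E\sum_t\bar x_t\le2R$. This holds with $R=\delta T$. Repeat the argument for $\mathcal E_{\rm hist}$ with $h=\lceil2^{10}(R/G+\log T)\rceil$. By Chernoff's bound, with probability at least $1-T^{-2}$ no period contains $h$ selected rounds. On that event, removing the cap changes neither the data nor the estimand. We may assume $|\hat\Delta|\le1$, so the bound transfers to fixed tables with a negligible loss of $O(T^{-2})$. ∎

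### A.3 Regret

The classical two-armed bound $\Omega(\sqrt T)$ (Auer et al., 2002) covers bounded $M$. Assume that $M>2^{18}$.

**The terms $\sqrt{\Gamma T}$ and $\Gamma^{1/3}T^{2/3}$.** For $\mathcal E_{\rm fix}$, let $q=2^{14}$. For $\mathcal E_{\rm hist}$, let $q$ be the largest power of two not exceeding $\min\{2^{14}(T/G)^{1/3},(M-1)/16\}$. Put
$$H=\min\{M-1,16qG\},\qquad h'=\frac{2^{12}T}{qG},\qquad\epsilon=c_0\sqrt{H/T},\qquad c=\frac{q\epsilon}{32}.$$
Take $h=\lceil2T/G\rceil$ for $\mathcal E_{\rm fix}$ and $h=\lceil h'\rceil$ for $\mathcal E_{\rm hist}$. In both cases
$$n=O(T),\quad H\ge16q,\quad h'\le\min\{h,T/(4G)\},\quad\epsilon^2h=O(c_0^2),\quad c=O(c_0).$$
The construction is therefore valid for a small absolute constant $c_0>0$.

If the worst-case regret exceeds $\epsilon T$, we are done. Otherwise, comparison with $A^0$ gives $cz_0/2-\epsilon T/2\le\epsilon T$, so $z_0\le96T/q$.

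Let $B_g$ be the set of sources treated at least $h'$ times in period $g$. Call the period *missed* if it has a hub outside $B_g$. Apply Lemma A.1(ii), pass from $\mathbb E_v$ to $\mathbb E_0$ at a cost of ${\rm TV}_v$, and use (4) and Lemma A.1(i). Averaged over $v\ge1$, the expected fraction of missed periods is at least
$$\frac12-\frac{2z_0}{Gh'}-\frac qH-30\epsilon\sqrt{96T/H}-2\epsilon\sqrt h\ \ge\ \frac14.$$

Under $\mathbb P_v$, the assignment $A^v$ treats every hub. Its expected advantage in the second term of (2) is $\frac\epsilon2\mathbb E_v\sum_t\zeta_t(1-x_{t,j_t})$. All summands are nonnegative, and each missed period contributes at least $T/(4G)$ to the sum. Its disadvantage in the first term of (2) is at most $cT/(2q)$. For some $v$, the regret is thus at least
$$\epsilon T/32-\epsilon T/64=\Omega(\sqrt{HT}).$$
Finally, $H\asymp M\wedge\Gamma$ on $\mathcal E_{\rm fix}$, and $H\asymp\min\{M,T^{1/3}\Gamma^{2/3}\}$ on $\mathcal E_{\rm hist}$.

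**The term $(\Gamma\wedge\log M)^{1/3}T^{2/3}$ on $\mathcal E_{\rm fix}$.** We repeat a costly-exploration instance of the kind used by Hao et al. (2020). Use $G\le\Gamma$ periods of length $L=\lfloor T/G\rfloor$, with constant outcomes in any leftover rounds. Each period has its own $n$ sources, where $4\le n\le4L^{1/3}$, and $\bar x$ refers to the current ones. Take $\mu$ uniform, no cap, $\epsilon=\frac18\sqrt{n/L}$ and $c=n\epsilon/4$.

The menu consists of the $(n+1)^G$ assignments that treat at most one source of each period. The assignment that treats exactly the hubs maximizes the mean reward in every round.

Condition on the past, and let $z=\mathbb E_*\sum_t\bar x_t$ over one period.

- If $z>L/n$, the regret without a hub is at least $cz/2\ge\epsilon L/8$.
- If $z\le L/n$, Pinsker's inequality shows that a uniform hub is treated at most $z+L\epsilon\sqrt{2z}\le L/2$ times on average. The regret with a hub is then at least $\epsilon L/4-cL/(2n)=\epsilon L/8$.

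Summing over periods gives regret $\Omega(G\sqrt{nL})$. If $M\le5T^{1/3}$, take $G=1$ and $n\asymp M$ to obtain $\Omega(\sqrt{MT})$. Otherwise take $G=\min\{\lfloor\Gamma\rfloor,\lfloor\log M/\log(5T^{1/3})\rfloor\}$ and $n=\lfloor4L^{1/3}\rfloor$ to obtain $\Omega(G^{1/3}T^{2/3})$. This completes the lower bounds. ∎

## B Proof of Theorem 5.3

**Proof of Lemma 5.2.** The first claim follows from the discarding rule and $|\phi|\le\sqrt s$.

Let $y_{i,Q}=\sum_{t\in Q}y_{i,t}$. Let $\mathcal G$ be the event that $|Z_{i,Q}(\phi)-y_{i,Q}(\phi)|\le w\sqrt{|Q|}$ for all $i$, $\phi$ and blocks $Q$ of the epoch. There are fewer than $2n$ blocks, so Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le4nN|\Phi|\exp(-\ell)=\beta/(4n^2)$.

Work on $\mathcal G$, fix a unit, drop its index, and let $E_Q=y_Q-F_Q$. The interval in (1) contains $y_Q$, so $F_Q$ lies between $F_{Q'}+F_{Q''}$ and $y_Q$. Coordinatewise,
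$$|E_Q|\le2w\sqrt{|Q|},\qquad|D_Q|+|E_Q|\le|E_{Q'}|+|E_{Q''}|.\tag{7}$$
The first inequality also holds for single rounds, because $|y_t|\le1\le w$.

Call a block *stable* if the unit's neighborhood is constant on it. On a stable block, induction using (7) shows that $E_Q$ vanishes outside the at most $s$ coordinates supported on that neighborhood. Hence
$$\|E_Q\|_1\le2sw\sqrt{|Q|},\qquad\|D_Q\|_1\le4sw\sqrt{|Q|/2}<3sw\sqrt{|Q|}.$$
In particular, the correction of a stable block is never discarded.

Let $\mathcal M$ be the maximal blocks contained in $I$, and $\mathcal P$ the maximal stable blocks contained in $I$. Telescoping gives $y_I-\sum_{Q\subseteq I}D_Q=\sum_{Q\in\mathcal M}E_Q$. After discarding, the $\ell_1$ error is therefore at most
$$\sum_{Q\in\mathcal M}\|E_Q\|_1+\sum_{\text{unstable }Q\subseteq I}\|D_Q\|_1\le\sum_{Q\in\mathcal P}\|E_Q\|_1\le2sw\sum_{Q\in\mathcal P}\sqrt{|Q|}.\tag{8}$$
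The first inequality follows by summing (7) over the unstable blocks in $I$.

A run of $a$ rounds with a constant neighborhood is tiled by members of $\mathcal P$, at most two of each length. Their square-root lengths sum to at most $7\sqrt a$. If the unit has $r_i$ changes in $I$, then (8) is at most $14sw\sqrt{(1+r_i)|I|}$. Multiply by $\sqrt s$, average over units using concavity, and note that $14s^{3/2}w\le b$. ∎

**Proof of Theorem 5.3.** Fix an epoch and condition on $X\in\mathcal G$. The contribution of this epoch, up to time $t$, to $t(\hat\Delta_t-\bar\tau_t)$ consists of a bias and a sampling error.

Apply Lemma 5.2 to each of the at most $2/\delta$ top blocks, truncating the last at $t$. By Cauchy–Schwarz, the bias is at most $2b\sqrt{(2/\delta+\Gamma_t)n}$.

The sampling error is a partial sum, in order of $\max I$, of the independent centered variables $(\xi_I/\delta-1)(d_I(S)-d_I(S'))$. There are at most $m$ block lengths, so their total variance is at most $v=4b^2mn/\delta$. Since $|I|\le\delta n$, each variable is bounded by $a=2b\sqrt{n/\delta}$. By Bernstein's maximal inequality, with probability at least $1-2\exp(-\ell)$ all partial sums are bounded in absolute value by
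$$\sqrt{2v\ell}+\tfrac23a\ell\le4b\ell\sqrt{n/\delta},$$
where we used $\ell\ge2m$.

The epoch thus contributes at most $2b\sqrt n\,(3\ell/\sqrt\delta+\sqrt{\Gamma_t})$. The values of $\sqrt n$ over the epochs up to time $t$ sum to at most $3.5\sqrt t$, which gives $\hat C_t$. The failure probabilities sum to at most $\beta/3+\beta/7<\beta$.

For the expected error, the same bound holds in mean on $\mathcal G$, by the variance estimate. For every $X$, summing over the epoch gives
$$\mathbb E\Big[\sum_t\|\hat y_t\|_\infty\,\Big|\,X\Big]\le bn\sum_{l\ge1}2^{-l/2}\le3bn.\tag{9}$$
Hence $\mathcal G^c$ contributes at most $(n+6bn)/(4n^2)\le2b/n$. Summing over epochs gives $e\le\hat C_T+4b_T/T\le2\hat C_T$. ∎

## C Proof of Theorem 5.4

Complete the last epoch with zero outcomes and an unchanged network. This does not affect the regret. Fix an epoch and $S\in\mathcal U$. Burst rounds cost at most $m\delta n$ in expectation, and $\mathcal G^c$ costs at most $1$. Condition on $X\in\mathcal G$. It remains to bound $\mathbb E\sum_t(\mathcal Y_t(S)-\langle p_t,\mathcal Y_t\rangle)$.

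**Step 1: regret on the corrections.** For arbitrary real reward vectors, exponential weights satisfy
$$\sum_t\big(\hat y_t(S)-\langle p_t,\hat y_t\rangle\big)\le\frac{\log M}\eta+\frac\eta2\sum_t\|\hat y_t\|_\infty^2,\qquad\|p_{t+1}-p_t\|_1\le\eta\|\hat y_t\|_\infty.$$
Write $p_I=p_{\max I}$. This depends only on the coins of blocks that end before $\max I$, so it is independent of $\xi_I$. At most $m$ blocks contribute to each $\hat y_t$, so $\mathbb E\sum_t\|\hat y_t\|_\infty^2\le m^2b^2n/\delta$. Therefore
$$\mathbb E\sum_I\big(d_I(S)-\langle p_I,d_I\rangle\big)\le\frac{\log M}\eta+\frac{\eta m^2b^2n}{2\delta}.\tag{10}$$
By (9), the movement $V=\sum_t\|p_{t+1}-p_t\|_1$ within the epoch satisfies $\mathbb EV\le3\eta bn$.

**Step 2: from corrections to rewards.** A correction arrives at the end of its block, whereas rewards accrue throughout the block. We have $\rho_{\{t\}}=\mathcal Y_t$, $d_I=\rho_{I'}+\rho_{I''}-\rho_I$ and $p_{I''}=p_I$. Summation by parts on the tree of blocks gives
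$$\sum_t\langle p_t,\mathcal Y_t\rangle=\sum_I\langle p_I,d_I\rangle+\sum_{|I|\ge2}\langle p_{I'}-p_I,\rho_{I'}\rangle+\sum_{I\text{ top}}\langle p_I,\rho_I\rangle.\tag{11}$$
Likewise, $\sum_t\mathcal Y_t(S)=\sum_Id_I(S)+\sum_{I\text{ top}}\rho_I(S)$. By Lemma 5.2, each of the two sums over top blocks is at most $b\sqrt{(2/\delta+\Gamma_T)n}$ in absolute value.

For the middle sum in (11), consider blocks of a single length and put $v_I=\|p_{I'}-p_I\|_1$. These blocks are disjoint, so $\sum_Iv_I\le V$ and $\sum_Ir_{I'}\le\Gamma_T$. Also $v_I\le2$. Lemma 5.2 and Cauchy–Schwarz give
$$\sum_Iv_I\|\rho_{I'}\|_\infty\le b\Big(\sum_Iv_I^2(1+r_{I'})\Big)^{1/2}\Big(\frac n2\Big)^{1/2}\le b\sqrt{(V+2\Gamma_T)n}.$$

**Step 3: conclusion.** Sum over the at most $m$ lengths, apply Jensen's inequality, and add (10). The regret in the epoch is
$$\tilde O\Big(\delta n+\frac{\log M}\eta+\frac{\eta n}\delta+n\sqrt\eta+\sqrt{n/\delta}+\sqrt{\Gamma_Tn}\Big).$$
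Since $n\sqrt\eta\le\delta n+\eta n/\delta$, our choice of $\eta$ makes this $\tilde O(\delta n+\sqrt{n\log M/\delta}+\sqrt{\Gamma_Tn})$. Summing over epochs proves the theorem. ∎

## D Proof of Theorem 4.1: upper bounds

### D.1 Regret

EXP3 has regret $O(\sqrt{MT\log M})$ on both classes (Auer et al., 2002). This bound is needed only for $M\le T$. Theorem 5.4 with $\delta=\min\{1,(\log M/T)^{1/3}\}$ gives $\tilde O(\sqrt{\Gamma T}+(\log M)^{1/3}T^{2/3})$ on $\mathcal E_{\rm fix}$. The remaining bound is the following.

**Proposition D.1.** Some policy has regret $\tilde O(\Gamma^{1/3}T^{2/3})$ on $\mathcal E_{\rm hist}$ against every assignment, and hence against every menu.

*Proof.* Let $\mathcal X$ be the set of labels $(J,a)$ with $|J|\le k$ and $a\in\mathcal K^J$, so that $|\mathcal X|\le(2KN)^k$. A *scenario* consists of an assignment $A^*$ and, for each unit, a set $J_i$ of size at most $k$ and a $\{0,1\}$-valued function $f_i$ of $A_{J_i}$. Put $\chi_i=(J_i,A^*_{J_i})$.

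Fix $\lambda>0$, $\gamma\in(0,1]$ and positive distributions $\omega_i$ on $\mathcal X$. We claim that there are a distribution $\pi$ on $\mathcal K^N$ and positive distributions $u_i(\cdot\mid A,y)$ on $\mathcal X$ such that every scenario satisfies
$$\frac1N\sum_i\mathbb E_{A\sim\pi}\Big[f_i(A^*)-f_i(A)-\lambda\log\frac{u_i(\chi_i\mid A,f_i(A))}{\omega_i(\chi_i)}\Big]\le\gamma+\frac{s^2}{\lambda\gamma}.\tag{12}$$

The left side is jointly convex in the positive variables $\pi(A)$ and $\pi(A)u_i(\chi\mid A,y)$, and there are finitely many scenarios. By the minimax theorem, it suffices to show that for every prior on scenarios, the infimum of its prior mean is at most $\gamma+s^2/(4\lambda\gamma)$.

Given a prior, let $\pi$ mix the law of $A^*$ with the uniform law, giving the latter weight $\gamma$. Let $u_i$ approach the posterior of $\chi_i$ given $f_i(A)=y$. Put $g_i=\mathbb E[f_i\mid\chi_i]$, and let $g_i'$ be a copy of $g_i$ independent of the scenario. Since $\chi_i$ determines the argument of $f_i$ at $A^*$, we have $\mathbb Ef_i(A^*)=\mathbb Eg_i(A^*)$. Hence
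$$\mathbb E[f_i(A^*)-f_i(A)]\le\gamma+\mathbb E\,(g_i-g_i')(A^*)\le\gamma+\mathbb E\|g_i-g_i'\|_\infty.$$

For fixed $A$, the mean of the logarithm in (12) is at least the mutual information between $\chi_i$ and $f_i(A)$. By Pinsker's inequality, this is at least $2\,{\rm Var}(g_i(A))=\mathbb E(g_i(A)-g_i'(A))^2$. The function $g_i-g_i'$ depends on at most $2k$ treatments, so its mean square under $\pi$ is at least $\gamma s^{-2}\|g_i-g_i'\|_\infty^2$. The inequality $x-\lambda\gamma x^2/s^2\le s^2/(4\lambda\gamma)$ now proves the claim.

The policy starts from uniform $\omega_i$. In each round it takes $\pi$ and $u_i$ from (12) and plays $A_t\sim\pi$. It draws an independent uniform $U\in[0,1]$ and updates
$$\omega_i\leftarrow\Big(1-\frac1T\Big)\,u_i\big(\cdot\mid A_t,\mathbf 1\{Y_{i,t}(A_t)>U\}\big)+\frac1{T|\mathcal X|}.$$

Fix $A^*$. Given the past and $U$, the functions $\mathbf 1\{Y_{i,t}>U\}$ form a scenario. Averaging over $U$ recovers $Y_{i,t}$ in the reward terms of (12).

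When we sum over rounds, the logarithms telescope. The start costs $\log|\mathcal X|$, each neighborhood change costs at most $\log(T|\mathcal X|)$, and all other rounds together cost at most $1$. The regret is therefore at most
$$\gamma T+\frac{s^2T}{\lambda\gamma}+\lambda\Gamma\big(1+\log(T|\mathcal X|)\big).$$
Equalizing the three terms proves the proposition. If this requires $\gamma>1$, the trivial bound $T$ suffices. ∎

### D.2 Estimation error

Choose an exploration schedule independently of everything else, with at most $R/2$ rounds in expectation. Run the best policy of D.1 on the remaining rounds. Given the schedule and the exploratory assignments, those rounds form an instance of the same class with no greater turnover. The total regret is then at most $R$ in the range of Theorem 4.1. We use three schedules.

**Error $O(\sqrt{M/R})$ on both classes.** With probability $\delta=R/(2T)$ in each round, play a uniform member of the menu. The errors of the inverse-probability estimator are martingale differences with variance at most $2M/\delta$. This is the MAD bound.

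**Error $\tilde O(R^{-1/2}+\sqrt{\Gamma/T})$ on $\mathcal E_{\rm fix}$.** Use the burst design with $\delta=R/(2T\log_2T)$, and apply Theorem 5.3.

**Error $\tilde O(\sqrt{\Gamma/R})$ on $\mathcal E_{\rm hist}$.** Let the $\xi_t$ be independent Bernoulli variables with mean $\delta=R/(2T)$, and play a uniform $X_t$ when $\xi_t=1$. Pad the horizon with zero outcomes to a power of two, and consider all its dyadic blocks. Redefine
$$Z_{i,I}(\phi)=\sum_{t\in I}\frac{\xi_t}\delta Y_{i,t}(X_t)\phi(X_t),\qquad\ell=\log(8T^2N|\Phi|),\qquad w=3\sqrt{s\ell/\delta}.$$
Set $F_{i,I}=0$ for $|I|<\ell/\delta$, and use (1) on longer blocks.

The increments of $Z_{i,I}-y_{i,I}$ are martingale differences with conditional variance at most $1/\delta$ and size at most $2\sqrt s/\delta$. By Freedman's inequality, with probability at least $1-1/T$, all the intervals used in (1) contain their targets. On the shorter blocks, (7) holds directly, since $|y_{i,I}|\le|I|\le w\sqrt{|I|}$.

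The argument leading to (8) therefore bounds the $\ell_1$ error of $F_i$ on the root block by $14sw\sqrt{2(1+r_i)T}$. Evaluate the resulting functions at $S$ and $S'$, average their difference over units, divide by $T$, and clip to $[-1,1]$. The expected error is $\tilde O(\sqrt{\Gamma/(\delta T)})$.

Choosing the better schedule for each class completes the proof of Theorem 4.1. ∎
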